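\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\DD}{\mathcal D}
\newcommand{\WW}{\mathcal W}
\newcommand{\FF}{\mathcal F}
\newcommand{\sfs}{\mathsf s}
\newcommand{\sft}{\mathsf t}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ka}{\kappa}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\begin{center}
{\LARGE\bf Stability of Switched Systems in Any Dimension:\\[1mm]
the Case of Two Modes with\\[2mm] Quadratic Minimal Polynomials}
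\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.8cm}
\begin{quotation}
\noindent{\bf Abstract}
Let $A$ and $B$ be real Hurwitz matrices of any size whose minimal polynomials have degree at most two, as is always the case in the plane. We determine when the system $\dot x=u(t)Ax+(1-u(t))Bx$ is asymptotically stable, uniformly stable or unbounded under arbitrary measurable switching. This extends the planar classification of Boscain, Balde--Boscain and Balde--Boscain--Mason. Their real coupling invariant becomes a matrix $K$, and asymptotic stability holds exactly when the spectrum of $K$ lies in the interior of an explicit convex subset of $\C$.

Nonreal eigenvalues of $K$ in general prevent a reduction to real planar systems. We treat them by showing, for the same class of pairs, that the largest spectral radius of a product of $n$ factors $e^{t_jB}e^{s_jA}$, with $s_j,t_j\ge0$, is reached with equal factors. This also gives the exact maximal Lyapunov exponent under an average dwell time, and the exact stabilizing average dwell time. The reduction to two switchings per period can fail when the minimal polynomials have degrees two and three.
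\end{quotation}

{\bf AMS:} 93D20, 93C30, 37N35

\section{Introduction}

A linear switched system with two modes is an equation
\begin{equation}\label{sys}
\dot x(t)=u(t)Ax(t)+(1-u(t))Bx(t),\qquad x\in\R^d,
\end{equation}
where $A,B$ are real matrices and the switching function $u(.):[0,\infty[\,\to\{0,1\}$ is measurable. One regards $u(.)$ as a disturbance and asks for stability properties that hold for all its choices. We write $\Phi_u(t)$ for the fundamental matrix, and $r(M)$ for the spectral radius of a matrix $M$.

\begin{Definition}
The system \eqref{sys} is
\begin{itemize}
\item {\bf unbounded} if one of its trajectories tends to infinity;
\item {\bf uniformly stable} if $\sup_{u(.),\,t\ge0}\|\Phi_u(t)\|<\infty$;
\item {\bf globally uniformly asymptotically stable (GUAS)} if it is uniformly stable and $\sup_{u(.)}\|\Phi_u(t)\|\to0$ as $t\to\infty$.
\end{itemize}
\end{Definition}

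We first review what is known. For $d=2$, Boscain \cite{B} classified the diagonalizable Hurwitz pairs, and Balde and Boscain \cite{BB} the remaining ones. Balde, Boscain and Mason \cite{BBM} merged the two results. Stability is lost either through a convex combination of $A$ and $B$ (static instability) or through a ``worst-trajectory'' with two switchings per period (dynamic instability). Planar systems with more modes are studied in \cite{F,PR,HMa,Mu,SL}. Agrachev and Motta \cite{AM} study the maximal Lyapunov exponent of pairs of any size that generate a Lie algebra isomorphic to $\mathfrak{sl}_2(\R)$. That problem reduces to a real planar one.

Beyond the real plane, the result closest to ours is the following one from \cite{BM}.

\begin{Theorem}[Bochi, Morris]\label{t-BM}
Consider a linear switched system with finitely many modes on $\R^3$ or on $\C^2$. If all trajectories of the convexified system with constant or periodic switching law tend to zero, then the system is uniformly exponentially stable.
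\end{Theorem}

This statement leaves all measurable periodic laws to be tested. It is false on $\R^4$ \cite{Mo}, and in high dimension uniform stability is undecidable \cite{Und}.

In this paper we extend the explicit classification of \cite{B,BB,BBM} to every dimension under the following assumption.
\begin{description}
\item[(H0)] $A$ and $B$ are real $d\times d$ Hurwitz matrices whose minimal polynomials have degree at most two.
\end{description}
Every planar Hurwitz pair satisfies {\bf (H0)}. The assumption concerns each mode separately and does not restrict their relative position. For instance, it holds for two blocks that drive each other in turn,
\begin{equation}\label{example}
A=\begin{pmatrix}-aI&M_1\\0&-aI\end{pmatrix},\qquad
B=\begin{pmatrix}-bI&0\\M_2&-bI\end{pmatrix},\qquad a,b>0,
\end{equation}
with arbitrary rectangular matrices $M_1,M_2$. When $M_1=1$ and $M_2=k$, this is the normal form of \cite{BB} for two nondiagonalizable modes.

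Under {\bf (H0)} the invariant $k$ of \cite{BB} is replaced by a matrix $2K$. If the spectrum of $K$ is real, the GUAS property can be read from the planar theory after a block triangularization. The new case is that of a nonreal eigenvalue. In general it produces an irreducible block on $\C^2\simeq\R^4$. There the two vector fields can no longer be compared through the angle that they form with the radial direction.

We show that the worst behaviour is still given by a constant control of the convexified system or by two switchings per period. This follows from a sharp inequality for products with a prescribed number of switchings (Theorem \ref{t-product}). The inequality also gives the exact growth rate under the average dwell-time constraint of Hespanha and Morse \cite{HM} (Theorem \ref{t-exp}). To our knowledge this last formula is new even for $d=2$. See \cite{DT} for converse Lyapunov theorems with average dwell time, and \cite{TA} for sufficient dwell times of planar pairs.

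The method is to fix the switching function and let the coupling invariant vary in the complex plane, as one does with the energy of a periodic Jacobi matrix. The Thouless formula, the rotation number and the complex Floquet exponent are borrowed from spectral theory \cite{T,JM,HR}. The central identity \eqref{sumrule} is in the spirit of the sum rules of Killip and Simon \cite{KS}. The versions needed here are proved below. Neither the planar classification nor Theorem \ref{t-BM} is used.

Section \ref{s-normal} contains the invariants and the normal forms, and Section \ref{s-main} the statements. In Section \ref{s-set} we study the Floquet exponent of an arbitrary product. In Section \ref{s-worst} we compare it with that of the best product of two exponentials. Section \ref{s-general} derives the stability conditions and shows that the degree bound in {\bf (H0)} cannot be raised.

\section{Basic Definitions and Normal Forms}\label{s-normal}

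\begin{Definition}
Assume {\bf (H0)}. Completing the square in the minimal polynomials, write
\[
A=-aI+X,\quad B=-bI+Y,\qquad X^2=\al I,\quad Y^2=\be I,\qquad a,b,\al,\be\in\R,
\]
with $X=0$ if $A$ is scalar and $Y=0$ if $B$ is scalar. Set
\[
K=\tfrac12(XY+YX).
\]
An eigenvalue $\ka\in\C$ of $K$ is {\it regular} if $\ka^2\neq\al\be$, and {\it singular} otherwise.
\end{Definition}

For $d=2$ we have $2K=(\tr(AB)-\frac12\tr A\tr B)I$. In the normal forms of \cite{BB}, $a=-\eta$, $b=-\rho$, $\al=0$, $\be=\mathrm{sign}(\delta)$ and $2K=kI$.

Put $a_0=\sqrt{\max(\al,0)}$ and $b_0=\sqrt{\max(\be,0)}$. The largest real part of an eigenvalue of $A$ or $B$ is
\[
\lam_0=\max(a_0-a,\ b_0-b)<0.
\]
We have $e^{sX}=C_\al(s)I+S_\al(s)X$, where $C_\al(s)=\cosh(s\sqrt\al)$, $S_\al(s)=\sinh(s\sqrt\al)/\sqrt\al$ and $S_0(s)=s$.

Define $g:\C\to[0,\infty[$ by $g(\cosh w)=|\re w|$. Then $\log r(M)=g(\frac12\tr M)$ for $M\in SL_2(\C)$. The function $g$ is continuous and vanishes exactly on $[-1,1]$. For $h>0$,
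\begin{equation}\label{ellipse}
g(\zeta)\le h\iff \frac{(\re\zeta)^2}{\cosh^2h}+\frac{(\im\zeta)^2}{\sinh^2h}\le1.
\end{equation}

\begin{Definition}
For $z\in\C$ and $s,t\ge0$ let
\begin{align*}
p_z(s,t)&=C_\al(s)C_\be(t)+zS_\al(s)S_\be(t),\\
F_z(s,t)&=g(p_z(s,t))-as-bt,\\
F^0_z(s,t)&=\big|\re\sqrt{\al s^2+2zst+\be t^2}\,\big|-as-bt.
\end{align*}
For $\lam>\lam_0$ let $\mu_\lam(z)=\max_{s,t\ge0}\,[F_z(s,t)-\lam(s+t)]$, and write $\mu=\mu_0$.
\end{Definition}

From $g(\zeta)\le\log(1+2|\zeta|)$ and $|p_z|\le(1+|z|st)e^{a_0s+b_0t}$ we get
\begin{equation}\label{coercive}
F_z(s,t)\le\lam_0(s+t)+\log(3+2|z|st).
\end{equation}
So the maximum exists and is continuous in $(z,\lam,a,b,\al,\be)$. It is nonnegative since $F_z(0,0)=0$. If $z^2=\al\be$ then $p_z=\cosh(s\sqrt\al\pm t\sqrt\be)$, whence
\begin{equation}\label{singular}
F_z(s,t)\le\lam_0(s+t)\qquad\text{if }z^2=\al\be.
\end{equation}

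A {\it model} for $z\in\C$ is a pair $(X',Y')$ of traceless complex $2\times2$ matrices with $X'^2=\al I$, $Y'^2=\be I$ and $\tr(X'Y')=2z$. Models exist for every $z$: take $X'$ upper triangular and $Y'$ lower triangular. With $A'=X'-aI$ and $B'=Y'-bI$, we have $F_z(s,t)=\log r(e^{tB'}e^{sA'})$, and $F^0_z(s,t)$ is the largest real part of an eigenvalue of $sA'+tB'$.

It is classical that a pair of matrices with quadratic minimal polynomials has a complex block triangular form with blocks of size at most two (see \cite{GLS}). We need the following more precise statement, a matrix version of the normal forms of \cite{BB,BBM}.

\begin{Lemma}\label{l-normal}
Assume {\bf (H0)}. Each generalized eigenspace $V_\ka\subset\C^d$ of $K$ is invariant under $X$ and $Y$.
\begin{description}
\item[(R-case)] If $\ka$ is regular, then in a suitable basis of $V_\ka$
\begin{equation}\label{nf}
X=\begin{pmatrix}0&I\\\al I&0\end{pmatrix},\qquad
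Y=\begin{pmatrix}0&\be J^{-1}\\J&0\end{pmatrix}.
\end{equation}
Here $J$ is a Jordan matrix with a single eigenvalue $f\neq0$, where $f+\al\be/f=2\ka$ and $f^2\ne\al\be$. Moreover $J$ is diagonal if and only if $\ka$ is a semisimple eigenvalue of $K$.
\item[(S-case)] If $\ka$ is singular, then $X$ and $Y$ are simultaneously triangularizable on $V_\ka$.
\end{description}
\end{Lemma}

\begin{proof}
Let $D=\frac12(XY-YX)$. The matrices $X,Y$ commute with $K$ and anticommute with $D$, and $D^2=K^2-\al\be I$. In the S-case $D$ is nilpotent on $V_\ka$. The subspaces $V_\ka\cap\ker D^j$ are invariant, and $X,Y$ commute on the successive quotients. This gives the triangular form.

In the R-case choose $\delta$ with $\delta^2=\ka^2-\al\be$ and $f:=\ka+\delta\ne0$. Then $\al\be/f=\ka-\delta\ne f$. Split $V_\ka=V_+\oplus V_-$ into the generalized eigenspaces of $D$ for $\pm\delta$. Both $X$ and $Y$ map $V_\pm$ into $V_\mp$. The map $XY=K+D$ on $V_+$ and the map $YX=K-D$ on $V_-$ have the single eigenvalue $f$. Hence $Y:V_+\to V_-$ and $X:V_-\to V_+$ are injective, and so bijective. A Jordan basis for $XY$ on $V_+$, followed by its preimage under $X$ in $V_-$, gives \eqref{nf}. In this basis $2K$ consists of two copies of $J+\al\be J^{-1}$. Since $1-\al\be/f^2\neq0$, this matrix is diagonalizable exactly when $J$ is.
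\end{proof}

Thus $(X,Y)$ has a block triangular form over $\C$. The diagonal blocks for a singular eigenvalue are scalar, and the corresponding entries of $A$ and $B$ have real part at most $\lam_0$. Those for a regular eigenvalue $\ka$ are copies of the model $(X_f,Y_f)$ obtained by putting $J=f$ in \eqref{nf}. We call it the {\it block of $\ka$}. Since $f^2\neq\al\be$, the matrices $I,X_f,Y_f,Y_fX_f$ span $\C^{2\times2}$.

\begin{Lemma}\label{l-trace}
Fix $s_1,t_1,\dots,s_n,t_n\ge0$. For a model $(X',Y')$ for $z$, the number
\begin{equation}\label{P}
P(z)=\tfrac12\tr\big(e^{t_nY'}e^{s_nX'}\cdots e^{t_1Y'}e^{s_1X'}\big)
\end{equation}
does not depend on the model. It is a real polynomial in $z$ of degree at most $n$, and the coefficient of $z^n$ is $c=2^{n-1}\prod_jS_\al(s_j)S_\be(t_j)$.
\end{Lemma}

\begin{proof}
Expand the product and use $X'^2=\al I$, $Y'^2=\be I$ to reduce it to alternating words. By cyclic reduction, words of odd length have zero trace. Since $Y'X'$ has trace $2z$ and determinant $\al\be$, the trace of $(Y'X')^m$, $m\geq1$, is a real polynomial with leading term $(2z)^m$.
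\end{proof}

For such a product we write
\[
\gamma(z)=g(P(z)),\qquad \bar s=\sum_js_j,\qquad \bar t=\sum_jt_j.
\]

\section{Main Results}\label{s-main}

Define the {\it stability region} $\Omega=\{z\in\C:\mu(z)=0\}$. By \eqref{ellipse},
\begin{equation}\label{Omega}
\Omega=\bigcap_{s,t>0}\left\{z\in\C:\
\frac{\big(C_\al(s)C_\be(t)+S_\al(s)S_\be(t)\re z\big)^2}{\cosh^2(as+bt)}
+\frac{\big(S_\al(s)S_\be(t)\im z\big)^2}{\sinh^2(as+bt)}\le1\right\}.
\end{equation}
It is compact and convex, and depends only on the eigenvalues of $A$ and $B$.

\begin{Theorem}\label{t-main}
Assume {\bf (H0)}.
\begin{description}
\item[A.] If $\spec K$ lies in the interior of $\Omega$, then \eqref{sys} is GUAS.
\item[B.] If $\spec K\not\subset\Omega$, then \eqref{sys} is unbounded. Some periodic switching function with two switchings per period has an exponentially growing trajectory.
\item[C.] If $\spec K$ lies in $\Omega$ and meets $\partial\Omega$, then:
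\begin{description}
\item[C1.] if all eigenvalues on $\partial\Omega$ are semisimple, \eqref{sys} is uniformly stable but not GUAS;
\item[C2.] otherwise \eqref{sys} is unbounded.
\end{description}
\end{description}
In particular, \eqref{sys} is GUAS if and only if
\begin{equation}\label{twoarc}
sA+tB\ \text{ is Hurwitz and }\ r(e^{tB}e^{sA})<1\qquad\text{for all }s,t>0.
\end{equation}
\end{Theorem}

The main step is the following inequality. Equality is reached by repeating a maximizing factor.

\begin{Theorem}\label{t-product}
Assume {\bf (H0)}. For all $n\ge1$ and all $s_j,t_j\ge0$,
\[
r\big(e^{t_nB}e^{s_nA}\cdots e^{t_1B}e^{s_1A}\big)\le\Big(\max_{s,t\ge0}r(e^{tB}e^{sA})\Big)^n.
\]
\end{Theorem}

A piecewise constant $u(.)$ has {\it average dwell time} $\tau>0$ if, for some constant $m_0$, it switches at most $m_0+T/\tau$ times on every interval of length $T$. Let $\chi(\tau)$ be the supremum of $\limsup_{t\to\infty}t^{-1}\log\|\Phi_u(t)\|$ over all these functions, with $m_0$ arbitrary. Let $\chi(0)$ be the supremum over all measurable switching functions.

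\begin{Theorem}\label{t-exp}
Assume {\bf (H0)}. Then
\[
\chi(0)=\sup_{s,t>0}\frac{\log r(e^{tB}e^{sA})}{s+t},\qquad
\chi(\tau)=\max_{\ka\in\spec K}\ \inf_{\lam>\lam_0}\Big(\lam+\frac{\mu_\lam(\ka)}{2\tau}\Big)\quad(\tau>0).
\]
In particular, for $\tau>0$,
\[
\chi(\tau)<0\iff\tau>\max_{\ka\in\spec K}\ \inf_{\lam_0<\lam<0}\frac{\mu_\lam(\ka)}{2|\lam|}.
\]
\end{Theorem}

As in the plane, the relevant switching times come from algebraic equations. Let $\DD$ be the set of $(s,t)$ with $s,t>0$, with $s<\pi/\sqrt{-\al}$ if $\al<0$, and with $t<\pi/\sqrt{-\be}$ if $\be<0$. On $\DD$ put
\[
S_1=S_\al(s)>0,\quad S_2=S_\be(t)>0,\qquad q_1=C_\al(s)/S_1,\quad q_2=C_\be(t)/S_2.
\]
Then $q_1^2-\al=S_1^{-2}=-dq_1/ds$, and likewise for $q_2$. So $(q_1,q_2)$ are coordinates on $\DD$. Set
\begin{gather*}
\ell_1(z)=q_1z+\al q_2,\qquad \ell_2(z)=q_2z+\be q_1,\qquad e_\pm=-q_1q_2\pm(S_1S_2)^{-1},\\
R(z)=(z-e_-)(z-e_+)=z^2-\al\be+\be q_1^2+2zq_1q_2+\al q_2^2.
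\end{gather*}
We denote by $\sqrt R$ the branch on $\C\setminus[e_-,e_+]$ that is asymptotic to $z$ at infinity. We call $(s,t)\in\DD$ a {\it critical pair} for $z$ if $z\notin[e_-,e_+]$ and
\begin{equation}\label{critical}
\re\frac{\ell_1(z)}{\sqrt{R(z)}}=a,\qquad \re\frac{\ell_2(z)}{\sqrt{R(z)}}=b.
\end{equation}

\begin{Proposition}\label{p-test}
Assume {\bf (H0)} and let $z\in\C$.
\begin{description}
\item[i)] $F_z$ takes finitely many values on the critical pairs, and $\mu(z)$ is the maximum of $0$ and these values. The point $z$ is interior to $\Omega$ if and only if all these values are negative and
\begin{equation}\label{quartic}
(st\im z)^2<(as+bt)^2\big[(as+bt)^2-\al s^2-2st\re z-\be t^2\big]\quad\text{for all }s,t>0.
\end{equation}
\item[ii)] If $z$ is real and $z^2\ne\al\be$, there are at most two critical pairs. They satisfy
\[
q_1=\frac{za-\al b}{\omega},\quad q_2=\frac{zb-\be a}{\omega},\qquad \omega^2=(z-ab)^2-(a^2-\al)(b^2-\be)>0.
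\]
\item[iii)] If $\al=0$ and $z\ne0$, there are at most five critical pairs. With $1/z=y_1+iy_2$, each comes from a real root $v$ of
\[
v+ay_2(b+a\be y_2v)(1+v^2)^2=0
\]
through the formulas
\[
h=\frac ba-\be(y_1-y_2v),\qquad s^2=\frac1{a^2(1+iv)^2}-\frac{2h}z-\frac\be{z^2},\qquad q_2=\frac hs.
\]
\end{description}
\end{Proposition}

Replacing $(a,b)$ by $(a+\lam,b+\lam)$ gives $\mu_\lam$ in the same way. Part iii) covers the case in which $A$ is nondiagonalizable. In the normal forms of \cite{BB}, with $z=k/2$, the number $4\omega^2$ is the discriminant $\Delta$ of that paper.

\begin{Remark}
Let $\al=\be=0$ and $z=2ab\zeta^2$. Then $p_z=1+zst$, so it is enough to test the pairs with $as=bt=h$. For these $g(p_z)=2g(i\zeta h)$, and \eqref{ellipse} gives
\[
\Omega=\{|z|e^{i\varphi}:\ |z|\,\Theta(\varphi)\le2ab\},\qquad
\Theta(\varphi)=\sup_{h>0}\ h^2\Big(\frac{\cos^2(\varphi/2)}{\sinh^2h}+\frac{\sin^2(\varphi/2)}{\cosh^2h}\Big).
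\]
For the pair \eqref{example} we have $2K=\mathrm{diag}(M_1M_2,M_2M_1)$. So that system is GUAS if and only if every nonzero eigenvalue $k$ of $M_1M_2$ satisfies $|k|\,\Theta(\arg k)<4ab$. Case {\bf C2}, which is absent in the plane, occurs when $M_1=I$ and $M_2$ is a Jordan block of size two with eigenvalue $4ab$.
\end{Remark}

Finally, the degree bound cannot be raised for even one of the two modes.

\begin{Proposition}\label{p-sharp}
There are real $9\times9$ Hurwitz matrices $A,B$, with minimal polynomials of degrees two and three, such that \eqref{twoarc} holds and \eqref{sys} is unbounded.
\end{Proposition}

\section{The set where the multipliers have modulus one}\label{s-set}

In this section $(\al,\be)$ is $(1,1)$, $(1,-1)$ or $(-1,-1)$. Following \cite{B}, we call these the {\bf RR}, {\bf RC} and {\bf CC} cases. We fix $(s_j,t_j)\in\DD$ for $1\le j\le n$, so that $P$ has degree $n$ and leading coefficient $c>0$.

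The eigenvalues of the product in \eqref{P} have modulus one exactly when $P(z)\in[-1,1]$. This compact set of values of $z$ carries the measure
\[
N=\frac1\pi\int_0^\pi\sum_{\zeta:\,P(\zeta)=\cos\varphi}\delta_\zeta\ d\varphi,
\]
where roots are counted with multiplicity. It has mass $n$ and no atoms. Jensen's formula gives $g(\zeta)=\frac1\pi\int_0^\pi\log|2\zeta-2\cos\varphi|\,d\varphi$. Hence we have the Thouless formula
\begin{equation}\label{thouless}
\gamma(z)=\log(2c)+\int\log|z-\zeta|\,dN(\zeta).
\end{equation}

\begin{Lemma}\label{l-rotation}
In the {\bf RR} case $N$ is carried by $]-\infty,-1]$. In the {\bf RC} case it is carried by $\R$. In the {\bf CC} case
\[
\pi N(]-\infty,-1])\ge n\pi-\bar s-\bar t,\qquad \pi N([1,\infty[)\ge|\bar t-\bar s|.
\]
\end{Lemma}

\begin{proof}
For $h>0$ and $\eps=\pm1$ use the real model
\[
X'=\begin{pmatrix}0&\al/h\\h&0\end{pmatrix},\qquad
Y'=\eps\begin{pmatrix}0&h\\\be/h&0\end{pmatrix},\qquad z=\frac\eps2\Big(h^2+\frac{\al\be}{h^2}\Big).
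\]
Following the polar angle continuously along the $2n$ arcs defines an increasing homeomorphism $\Psi$ of $\R$ that commutes with translation by $\pi$. Its rotation number $\vartheta_\eps(h)=\lim_m\Psi^m(0)/m$ is continuous in $h$. If $\vartheta_\eps(h)\notin\pi\Z$, the product has no real eigenvector. It is then conjugate to the rotation by $\vartheta_\eps(h)$, and $P(z)=\cos\vartheta_\eps(h)$.

Suppose that $z$ describes an interval $I$ monotonically as $h$ goes from $h_1$ to $h_2$. Counting the roots of $P=\cos\varphi$ by the intermediate value theorem and integrating in $\varphi$, we obtain
\begin{equation}\label{count}
\pi N(I)\ge|\vartheta_\eps(h_2)-\vartheta_\eps(h_1)|.
\end{equation}

Now let $h$ be large and $I_0=[-\pi/4,\pi/4]$. For $|m|\le1$,
\[
e^{sX'}\binom1m=\binom{C_\al(s)+\al mS_\al(s)/h}{hS_\al(s)+mC_\al(s)}.
\]
The first coordinate is positive for small $s$, uniformly in $h\geq1$. The second is positive on the rest of $[0,s_j]$ once $h$ is large. So the angle stays in $]-\pi/2,\pi[$, and at $s=s_j$ it is close to $\pi/2$. Thus each $X'$-arc maps $I_0$ into $I_0+\pi/2$. By the same computation, each $Y'$-arc maps $I_0+\pi/2$ into $I_0+(1-\eps)\pi/2$. Therefore
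\[
\vartheta_+(h)=0,\qquad\vartheta_-(h)=n\pi\qquad\text{for large }h.
\]

In the {\bf RR} case, $h=1$ and $\eps=-1$ give $Y'=-X'$. There is a common real eigenvector, so $\vartheta_-(1)=0$. Apply \eqref{count} with $h\ge1$.

In the {\bf RC} case, exchanging the two coordinates turns the model $(\eps,h)$ into the model $(-\eps,1/h)$. So $\vartheta_-(h)=0$ for small $h$. Apply \eqref{count} with $h>0$.

In the {\bf CC} case with $h=1$, the matrix $X'$ generates the positive rotation with unit speed and $Y'=-\eps X'$. So $\vartheta_\eps(1)=\bar s-\eps\bar t$. Apply \eqref{count} with $h\ge1$ for both signs.
\end{proof}

Let $\HH$ be the open upper half-plane. In the {\bf CC} case we have not excluded that $N$ has mass off the real axis, so we reflect this mass into the lower half-plane. With $\hat\zeta=\re\zeta-i|\im\zeta|$, define the {\it Floquet exponent}
\[
w(z)=\log(2c)+\int\log(z-\hat\zeta)\,dN(\zeta),\qquad z\in\HH,
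\]
using the principal logarithm.

\begin{Definition}
Let $\WW$ be the real vector space of functions $W$ that are holomorphic on $\HH$, locally H\"older of exponent $1/2$ on $\overline\HH$, and $O(\log|z|)$ at infinity. We also require $W(\pm1)\in\R$ in the {\bf RR} case and $W(\pm1)\in i\R$ in the {\bf CC} case. Define real linear functionals $\sfs=\sfs(W)$ and $\sft=\sft(W)$ by
\begin{equation}\label{st}
{\bf RR}:\ W(\pm1)=\sft\pm\sfs,\qquad {\bf RC}:\ W(i)=\sfs+i\sft,\qquad {\bf CC}:\ W(\pm1)=i(\sft\mp\sfs).
\end{equation}
\end{Definition}

The points in \eqref{st} are the roots of $z^2=\al\be$ in $\overline\HH$. They admit commuting models, which is why $w$ carries information on the total times $\bar s$ and $\bar t$ there.

\begin{Lemma}\label{l-floquet}
The function $w$ belongs to $\WW$ and has the following properties.
\begin{description}
\item[i)] $\re w\ge\gamma$ on $\HH$. On $\R$ we have $w=\gamma+i\theta$, with $\theta$ nonincreasing and $0\le\theta\le n\pi$.
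\item[ii)] In the {\bf RR} case $\theta=0$ on $[-1,\infty[$. In the {\bf CC} case $\gamma=0$ on $[-1,1]$.
\item[iii)] If $\al\ne\be$ or $a\ge b$, then $a\,\sfs(w)+b\,\sft(w)\le a\bar s+b\bar t$.
\end{description}
\end{Lemma}

\begin{proof}
A disc of radius $\varrho\le1$ that meets the support of $N$ is mapped by $P$ into a disc of radius $O(\varrho)$. So every disc of radius $\varrho$ has $N$-measure $O(\sqrt\varrho)$. The same holds for the reflected measure, whence
\[
|w'(z)|\le\int\frac{dN(\zeta)}{|z-\hat\zeta|}\le C\int_{\im z}^\infty\varrho^{-3/2}\,d\varrho=2C(\im z)^{-1/2}.
\]
Join two points $z,z'$ by going up by $|z-z'|$, across, and down again. Integrating $w'$ along this path gives the H\"older estimate. The growth at infinity is clear.

Part i) follows from \eqref{thouless}. Indeed $|z-\hat\zeta|\ge|z-\zeta|$ on $\overline\HH$, with equality for real $z$. Moreover $\arg(\xi-\hat\zeta)\in[0,\pi]$ is nonincreasing in $\xi\in\R$.

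The first statement of ii) follows from Lemma \ref{l-rotation}. For the second, the point $z=-\cos\varphi$ has the skew-Hermitian model
\[
X'=i\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y'=i\begin{pmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{pmatrix},
\]
so the product is unitary. In particular $w\in\WW$.

We turn to iii). In the {\bf RR} case the models $Y'=\pm X'$ give $w(\pm1)=|\bar t\pm\bar s|$. In the {\bf CC} case Lemma \ref{l-rotation} gives
\[
\theta(-1)\le n\pi-\pi N(]-\infty,-1])\le\bar t+\bar s,\qquad \theta(1)\ge\pi N([1,\infty[)\ge\bar t-\bar s.
\]
In both cases $\sft+\sfs\le\bar t+\bar s$ and $\sft-\sfs\ge\bar t-\bar s$. We conclude from
\[
a\sfs+b\sft=\tfrac{a+b}2(\sft+\sfs)-\tfrac{a-b}2(\sft-\sfs).
\]

In the {\bf RC} case $N$ is carried by $\R$, so $\re w=\gamma\ge0$ on $\HH$. Also $w$ extends holomorphically across the large positive reals, where it equals $\operatorname{arccosh}P$. Hence $\cosh w=P$ on $\HH$. The model $Y'=iX'$ gives $P(i)=\cosh(\bar s+i\bar t)$. As $\bar s>0$, we get
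\[
w(i)=\bar s+i\bar t+2\pi im,\qquad m\in\Z.
\]
For $n=1$ we have $m=0$, because $\im w(i)$ and $t_1$ both lie in $]0,\pi[$. For general $n$, the integer $m$ is continuous, hence constant, on the connected set $\DD^n$. When all the pairs $(s_j,t_j)$ coincide, $w$ is $n$ times the Floquet exponent of one pair: the two functions have the same real part, and both are real at large positive $z$. So $m=0$, that is, $\sfs(w)=\bar s$ and $\sft(w)=\bar t$.
\end{proof}

\section{Construction of the worst-trajectory}\label{s-worst}

In this section we prove the following statement.

\begin{Proposition}\label{p-key}
Let $\al,\be\in\R$, $a>a_0$, $b>b_0$ and $\ka\in\C$. For all $n\geq1$ and $s_j,t_j\ge0$,
\begin{equation}\label{key}
\gamma(\ka)-a\bar s-b\bar t\le n\mu(\ka).
\end{equation}
\end{Proposition}

Theorem \ref{t-product} follows by Lemma \ref{l-normal}. On the block of a regular eigenvalue it is \eqref{key}, and on a scalar block all products have modulus at most one.

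We first study a product of two exponentials. For $(s,t)\in\DD$ we have $p_z=S_1S_2(z+q_1q_2)$ and $p_z^2-1=S_1^2S_2^2R(z)$. For $z\notin[e_-,e_+]$ it follows that $g(p_z)=\re w_*$, where
\[
w_*=\log\big(p_z+S_1S_2\sqrt{R(z)}\big)
\]
for any local branch of the logarithm.

\begin{Lemma}\label{l-one}
We have $\partial_sw_*=\ell_1/\sqrt R$ and $\partial_tw_*=\ell_2/\sqrt R$. The Hessian of $w_*$ in $(s,t)$, evaluated on the vector $(S_1,\mp S_2)$, equals
\begin{equation}\label{hessian}
\frac{2(z^2-\al\be)}{\sqrt{R(z)}\,(e_\pm-z)}.
\end{equation}
Every global maximum point of $F_z$ other than $(0,0)$ is a critical pair for $z$.
\end{Lemma}

\begin{proof}
The first derivatives follow from $\cosh w_*=p_z$, $\sinh w_*=S_1S_2\sqrt R$, $\partial_sp_z=S_1S_2\ell_1$ and $\partial_tp_z=S_1S_2\ell_2$. Next, $\partial_{q_1}R=2\ell_2$, $\partial_{q_2}R=2\ell_1$, and
\[
zR-\ell_1\ell_2=(z^2-\al\be)(z+q_1q_2),\qquad \al R-\ell_1^2=-S_1^{-2}(z^2-\al\be).
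\]
With $E=(z^2-\al\be)/(\sqrt R)^3$ this gives
\[
\partial_s^2w_*=-\frac{(z+q_1q_2)E}{S_1^2},\qquad
\partial_t^2w_*=-\frac{(z+q_1q_2)E}{S_2^2},\qquad
\partial_s\partial_tw_*=\frac E{S_1^2S_2^2}.
\]
The value of the Hessian on $(S_1,\mp S_2)$ is therefore $-2E(z-e_\mp)$, which is \eqref{hessian}.

Let $(s,t)\ne(0,0)$ be a maximum point, so that $F_z(s,t)\ge0$. If $S_\al(s)S_\be(t)=0$, then $F_z(s,t)$ does not depend on $z$, and it is negative by \eqref{singular}. If $\al<0$ and $s\ge\pi/\sqrt{-\al}$, subtracting $\pi/\sqrt{-\al}$ from $s$ changes only the sign of $p_z$ and increases $F_z$. The same applies to $t$. Hence $(s,t)\in\DD$. Finally $g(p_z)\ge as+bt>0$, so $z\notin[e_-,e_+]$. The vanishing of the gradient is \eqref{critical}.
\end{proof}

We now normalize \eqref{key}. Both sides are continuous in all parameters and unchanged by $\ka\mapsto\bar\ka$. So we may assume
\[
\al\be\neq0,\qquad\im\ka>0,\qquad\re\ka\ne0.
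\]
Divide $X'$ and $a$ by $\sqrt{|\al|}$ and multiply the $s_j$ by it. Do the same for the second mode, and divide $\ka$ by $\sqrt{|\al\be|}$. After exchanging the modes if necessary, we are in one of the cases {\bf RR}, {\bf RC}, {\bf CC}, with $a\ge b$ when $\al=\be$. If $\al=-1$, reducing $s_j$ modulo $\pi$ preserves $\gamma$ and does not increase $\bar s$. The same holds for $t_j$ if $\be=-1$. By continuity we may thus assume $(s_j,t_j)\in\DD$ for all $j$. Section \ref{s-set} then applies.

\subsection{The case $\mu(\ka)>0$}\label{ss-pos}

Let $(s,t)$ maximize $F_\ka$. It is a critical pair by Lemma \ref{l-one}. Its periodic repetition plays the role of the worst-trajectory.

If $\al=\be$, we may take $s\le t$, since $p_\ka$ is symmetric and $a\ge b$. In the {\bf CC} case we also have $s+t\le\pi$, since otherwise $(\pi-t,\pi-s)$ would give a larger value. Thus $q_1\ge|q_2|$ whenever $\al=\be$.

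From now on $R,\ell_1,\ell_2,e_\pm,w_*$ refer to this pair, and values on $\R$ are limits from $\HH$. With the principal logarithm, $w_*$ maps $\HH$ onto the half-strip $\{\re>0,\ 0<\im<\pi\}$. On the real line,
\[
\im w_*=\pi\ \text{ on }]-\infty,e_-],\qquad \re w_*=0\ \text{ on }[e_-,e_+],\qquad\im w_*=0\ \text{ on }[e_+,\infty[.
\]
On these three intervals $\sqrt R$ equals $-|R|^{1/2}$, $i|R|^{1/2}$ and $|R|^{1/2}$ respectively. At the points of \eqref{st} we find
\begin{equation}\label{table}
\begin{array}{llll}
{\bf RR}:&p_{\pm1}=\cosh(t\pm s),&\sqrt{R(\pm1)}=q_1\pm q_2,&e_+\le-1;\\[1mm]
{\bf RC}:&p_i=\cosh(s+it),&\sqrt{R(i)}=q_2+iq_1;&\\[1mm]
{\bf CC}:&p_{\pm1}=\cos(t\mp s),&\sqrt{R(\pm1)}=i(q_1\mp q_2),&[-1,1]\subset[e_-,e_+].
\end{array}
\end{equation}
In particular $w_*\in\WW$, $\sfs(w_*)=s$ and $\sft(w_*)=t$.

Consider the linear functional
\[
\FF(W)=\re W(\ka)-a\,\sfs(W)-b\,\sft(W),\qquad W\in\WW.
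\]
We have $\FF(w_*)=\mu(\ka)$. In the {\bf RC} and {\bf CC} cases the constant $i\pi$ belongs to $\WW$, and $\FF(i\pi)=-b\pi<0$. By Lemma \ref{l-floquet}, $\FF(w)\ge\gamma(\ka)-a\bar s-b\bar t$. So it is enough to prove $\FF(w)\le n\mu(\ka)$.

\medskip\noindent
{\bf Claim 1.} {\it Let $\omega=(\ka^2-\al\be)/\sqrt{R(\ka)}$, and define the real affine function $L(\xi)=\re[\omega(\xi-\bar\ka)]$. For every $W\in\WW$,}
\begin{equation}\label{sumrule}
\FF(W)=\frac1\pi\int_\R\frac{L(\xi)}{|\xi-\ka|^2}\ \frac{\im\big(W(\xi)\sqrt{R(\xi)}\big)}{\xi^2-\al\be}\,d\xi.
\end{equation}

\noindent{\bf Proof of Claim 1.} Put
\[
H(z)=\frac{W(z)\sqrt{R(z)}-\sfs(W)\ell_1(z)-\sft(W)\ell_2(z)}{z^2-\al\be}.
\]
By \eqref{st} and \eqref{table}, the numerator vanishes at the roots of the denominator in $\overline\HH$. It is also locally H\"older of exponent $1/2$. So $H$ is holomorphic on $\HH$ and continuous up to $\R$, apart from possible singularities $O(|z\mp1|^{-1/2})$. At infinity $H=O(|z|^{-1}\log|z|)$. Cauchy's formula therefore gives
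\[
\frac1{2\pi i}\int_\R\frac{H(\xi)}{\xi-\ka}\,d\xi=H(\ka),\qquad \int_\R\frac{H(\xi)}{\xi-\bar\ka}\,d\xi=0.
\]
Conjugating the second identity and combining it with the first, we get
\[
H(\ka)=\frac1\pi\int_\R\frac{\im H(\xi)}{\xi-\ka}\,d\xi.
\]
Multiply by $\omega$ and take real parts. The left side becomes $\FF(W)$ by \eqref{critical}. The right side becomes that of \eqref{sumrule}, since $\ell_1$ and $\ell_2$ are real on $\R$.\hfill$\square$

\medskip\noindent
{\bf Claim 2.} {\it $L\le0$ on $[e_-,e_+]$. In the {\bf RR} case, moreover, $L(1)<0$.}

\medskip\noindent{\bf Proof of Claim 2.} The Hessian of $F_\ka$ is negative semidefinite at the maximum. The real part of \eqref{hessian} at $z=\ka$ is $2L(e_\pm)/|e_\pm-\ka|^2$. So $L(e_\pm)\le0$, and $L$ is affine. In the {\bf RR} case $\ell_1+\ell_2=(q_1+q_2)(z+1)$ with $q_1,q_2>0$. Hence \eqref{critical} gives
\[
\frac{L(1)}{|1-\ka|^2}=\re\frac\omega{1-\ka}=-\re\frac{\ka+1}{\sqrt{R(\ka)}}=-\frac{a+b}{q_1+q_2}<0.
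\]
This proves the claim.\hfill$\square$

\medskip
We apply \eqref{sumrule} to $W=w-n_1w_*-i\pi n_2$, with real numbers $n_1,n_2$ to be chosen. On the real line,
\[
\im\big(W\sqrt R\big)=|R|^{1/2}\cdot
\begin{cases}
\pi(n_1+n_2)-\theta(\xi)&\text{if }\xi<e_-,\\
\gamma(\xi)&\text{if }e_-\le\xi\le e_+,\\
\theta(\xi)-\pi n_2&\text{if }\xi>e_+.
\end{cases}
\]
Claim 2 leaves three possibilities.
\begin{itemize}
\item $L$ is a nonpositive constant. Take $n_1=n$ and $n_2=0$.
\item $L$ is strictly decreasing, with zero $\xi_0\le e_-$. Take $n_1=\theta(\xi_0)/\pi$ and $n_2=0$.
\item $L$ is strictly increasing, with zero $\xi_0\ge e_+$. Take $n_2=\theta(\xi_0)/\pi$ and $n_1=n-n_2$.
\end{itemize}
In the {\bf RR} case the third possibility forces $\xi_0>1$, so $n_2=0$ by Lemma \ref{l-floquet}. Thus in all cases $W\in\WW$, $0\le n_1\le n$ and $n_2\ge0$.

Recall that $\gamma\ge0$ and that $\theta$ is nonincreasing with values in $[0,n\pi]$. Each of the three choices therefore gives $L\cdot\im(W\sqrt R)\le0$ on all of $\R$. The denominator $\xi^2-\al\be$ is negative only when $\al=\be$ and $|\xi|<1$. There $\im(W\sqrt R)=0$, by \eqref{table} and Lemma \ref{l-floquet} ii). Hence $\FF(W)\le0$, that is,
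\[
\FF(w)\le n_1\mu(\ka)-b\pi n_2\le n\mu(\ka).
\]

\subsection{The case $\mu(\ka)=0$}

For $0<\eps\le1$ replace $(a,b)$ by $\eps(a,b)+(1-\eps)(a_0,b_0)$, and call $\mu^\eps$ the corresponding value of $\mu(\ka)$. The normalizations are preserved, $\mu^\eps$ is continuous in $\eps$, and $\mu^1=0$.

Suppose that $\mu^\eps>0$ for some $\eps$, and let $\eps_0$ be the supremum of such $\eps$. Then $\mu^{\eps_0}=0$. By Section \ref{ss-pos} and a passage to the limit, \eqref{key} holds at $\eps_0$ with right side zero. Its left side decreases with $\eps$, so it holds at $\eps=1$.

Otherwise, letting $\eps\to0$ gives $g(p_\ka(s,t))\le a_0s+b_0t$ for all $s,t\ge0$. In particular
\begin{equation}\label{last}
|p_\ka(s,t)|\le\cosh(a_0s+b_0t).
\end{equation}
\begin{itemize}
\item In the {\bf CC} case, $s=t=\pi/2$ gives $g(\ka)=0$. This contradicts $\im\ka>0$.
\item In the {\bf RC} case, letting $s\to\infty$ in \eqref{last} gives $|\cos t+\ka\sin t|\le1$ for all $t\geq0$. This contradicts $\re\ka\ne0$.
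\item In the {\bf RR} case, letting $s=t\to\infty$ in \eqref{last} gives $|\ka+1|\le2$. Then $|\ka-\zeta|\le|1-\zeta|$ for all real $\zeta\le-1$. By Lemma \ref{l-rotation} and \eqref{thouless},
\[
\gamma(\ka)\le\gamma(1)=\bar s+\bar t\le a\bar s+b\bar t.
\]
\end{itemize}
This completes the proofs of Proposition \ref{p-key} and Theorem \ref{t-product}.\hfill$\square$

\section{General Stability Conditions}\label{s-general}

\subsection{The boundary of the stability region}

Let $\Lambda(z)=\sup_{s,t>0}F_z(s,t)/(s+t)$, so that $\Omega=\{\Lambda\le0\}$. Letting $s$ or $t$ tend to zero shows that $\Lambda\ge\lam_0$. By \eqref{singular}, equality holds when $z^2=\al\be$.

\begin{Lemma}\label{l-boundary}
The interior of $\Omega$ is $\{\Lambda<0\}$. For $z\in\Omega$ we have $F^0_z\le0$, and $z\in\partial\Omega$ if and only if one of the following holds:
\begin{description}
\item[(dynamic)] $F_z(s,t)=0$ for some critical pair $(s,t)$;
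\item[(static)] $F^0_z(s,t)=0$ for some $s,t>0$ with $s+t=1$.
\end{description}
\end{Lemma}

\begin{proof}
We have $p_z(hs,ht)=1+\frac{h^2}2(\al s^2+2zst+\be t^2)+O(h^4)$ and $g(1+2\zeta^2)=2|\re\operatorname{arcsinh}\zeta|$. So, on the segment $s+t=1$, the function $h^{-1}F_z(hs,ht)$ extends to $h=0$ with value $F^0_z(s,t)$, continuously in $(h,s,z)$. By \eqref{coercive} it is at most $\lam_0/2$ for large $h$, locally uniformly in $z$. It follows that $\{\Lambda<0\}$ is open and that $F^0_z\le0$ for $z\in\Omega$.

If $\Lambda(z)=0$, the extended function attains the value zero. If this happens with $h>0$, Lemma \ref{l-one} gives the dynamic alternative. If it happens with $h=0$, we get the static one, since $F^0_z(1,0)$ and $F^0_z(0,1)$ are negative. Under either alternative, $z$ lies on the boundary of a set containing $\Omega$. This set is the filled ellipse $\{z':F_{z'}(s,t)\le0\}$ or the filled parabola $\{z':F^0_{z'}(s,t)\le0\}$. Hence $z\in\partial\Omega$.
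\end{proof}

\begin{proof}[Proof of Proposition \ref{p-test}]
i) In the coordinates $(q_1,q_2)$ the critical pairs form a semialgebraic set. It is a finite union of connected smooth manifolds. On each of them $F_z$ is constant, since its gradient vanishes. The rest follows from Lemmas \ref{l-one} and \ref{l-boundary}, because the inequality in \eqref{quartic} is equivalent to $F_z^0(s,t)<0$.

ii) Here $\sqrt R$ is real, and \eqref{critical} reads $\ell_1=a\sqrt R$, $\ell_2=b\sqrt R$. Solving for $q_1,q_2$ gives the stated formulas with $\omega=(z^2-\al\be)/\sqrt R$. From $R=z^2-\al\be+q_2\ell_1+q_1\ell_2$ we get $\sqrt R=\omega+aq_2+bq_1$. Multiplying by $\omega$ gives the value of $\omega^2$.

iii) Here $q_1=1/s$. The first equation in \eqref{critical} says that $zq_1/\sqrt R=a(1+iv)$ with $v$ real. With $h=q_2/q_1$, the second becomes $a\re[(1+iv)(h+\be/z)]=b$, which determines $h$. Dividing $R=z^2+\be q_1^2+2zq_1q_2$ by $(zq_1)^2$ gives the formula for $s^2$. The vanishing of its imaginary part is the stated polynomial equation, which is never trivial.
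\end{proof}

\subsection{Proof of Theorem \ref{t-main}}

We pass from spectral radii to norms by the classical trace argument of Burnside.

\begin{Lemma}\label{l-norm}
Let $\ka$ be a regular eigenvalue and $\lam>\lam_0$. There is a constant $C$ with the following property. Over an interval of length $T$ with $m$ switchings, the transition matrix $M$ of the block of $\ka$ satisfies
\[
\|M\|\le C\exp\big(\lam T+\tfrac m2\mu_\lam(\ka)\big).
\]
If $\mu_\lam(\ka)=0$, then $\|M\|\le Ce^{\lam T}$ for all measurable switching functions.
\end{Lemma}

\begin{proof}
Let $A_f=X_f-aI$ and $B_f=Y_f-bI$. For a small fixed $h>0$, the matrices
\[
G_1=I,\quad G_2=e^{hA_f},\quad G_3=e^{hB_f},\quad G_4=e^{hB_f}e^{hA_f}
\]
form a basis of $\C^{2\times2}$. So $\|M\|\le C'\max_j|\tr(G_jM)|\le2C'\max_jr(G_jM)$. Each $G_jM$ is a product of at most $m/2+2$ factors $e^{tB_f}e^{sA_f}$. Apply Proposition \ref{p-key} with $(a+\lam,b+\lam)$ in place of $(a,b)$. The last statement follows by approximating the switching function in $L^1$.
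\end{proof}

We also use two elementary facts.

\smallskip\noindent
{\bf (T)} Suppose that the transition matrices of the diagonal blocks of a block triangular system have norm at most $Ce^{\nu T}$ over every interval of length $T$. By variation of constants, those of the whole system have norm at most $C'(1+T)^de^{\nu T}$.

\smallskip\noindent
{\bf (R)} Let $G$ be a convex combination of $A$ and $B$, and $x_0\in\R^d$. Then \eqref{sys} has a trajectory with $x(m)-e^{mG}x_0\to0$ as the integer $m$ tends to infinity.

To see this, use the Lie product formula to choose the transition matrix $M_m$ on $[m-1,m]$ so that $\|e^{-mG}M_me^{(m-1)G}-I\|\le2^{-m^2}$. Then $e^{-mG}M_m\cdots M_1$ converges to an invertible matrix $Q$ faster than any exponential. The trajectory starting at $Q^{-1}x_0$ has the required property.

\medskip
{\bf Case A.} By Lemma \ref{l-boundary} there is $\lam\in\,]\lam_0,0[$ with $\mu_\lam(\ka)=0$ for all $\ka\in\spec K$. Lemma \ref{l-norm} and {\bf (T)} give uniform exponential decay.

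{\bf Case B.} An eigenvalue $\ka\notin\Omega$ is regular by \eqref{singular}. For some $s,t>0$ we have $r(e^{tB}e^{sA})\ge e^{F_\ka(s,t)}>1$.

{\bf Case C.} Every eigenvalue on $\partial\Omega$ is regular, since $\Lambda=\lam_0<0$ at singular ones. For such an eigenvalue $\ka$, take $(s,t)$ from Lemma \ref{l-boundary}. Put $M=e^{tB}e^{sA}$ under the dynamic alternative and $M=e^{sA+tB}$ under the static one. The corresponding matrix $M_f$ of the block of $\ka$ has spectral radius one and determinant $e^{-2(as+bt)}<1$. So its eigenvalues satisfy $|\sigma_1|=1>|\sigma_2|$. Hence some trajectory does not tend to zero, where in the static case we use {\bf (R)}. The system is not GUAS.

In case {\bf C1}, for each eigenvalue $\ka\in\partial\Omega$ the space $V_\ka$ is a direct sum of copies of the block of $\ka$. These are uniformly stable by Lemma \ref{l-norm} with $\lam=0$. On the other generalized eigenspaces we argue as in case {\bf A}.

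In case {\bf C2}, choose $\ka\in\partial\Omega$ not semisimple. By \eqref{nf} there is an invariant subspace of dimension four on which $M^m$ acts as
\[
\begin{pmatrix}M_f^m&\partial_f(M_f^m)\\0&M_f^m\end{pmatrix}.
\]
The eigenvalues $\sigma_1,\sigma_2$ are locally holomorphic in $f$, and $z=(f+\al\be/f)/2$ has nonzero derivative. We claim that $\partial_f\sigma_1\ne0$. In the dynamic case, $\sigma_1\sigma_2$ is constant while $\sigma_1+\sigma_2=2e^{-as-bt}p_z(s,t)$ has nonzero derivative. In the static case,
\[
\sigma_1=\exp\big(\sqrt{\al s^2+2zst+\be t^2}-as-bt\big),
\]
where the square root and $st$ are nonzero. This proves the claim. Therefore
\[
\tr\partial_f(M_f^m)=m\sigma_1^{m-1}\partial_f\sigma_1+m\sigma_2^{m-1}\partial_f\sigma_2
\]
is unbounded in $m$, and so are the powers of the real matrix $M$. By the real Jordan form, $|M^mx_0|\to\infty$ for some $x_0\in\R^d$. Using {\bf (R)} in the static case, we obtain a trajectory tending to infinity.

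Finally, by Lemma \ref{l-normal}, condition \eqref{twoarc} says that $F_\ka(s,t)<0$ and $F^0_\ka(s,t)<0$ for all $s,t>0$ and all regular eigenvalues $\ka$. By Lemma \ref{l-boundary} this is the hypothesis of case {\bf A}.\hfill$\square$

\subsection{Proof of Theorem \ref{t-exp}}

By Lemma \ref{l-normal}, the supremum in the formula for $\chi(0)$ equals $\max_\ka\Lambda(\ka)$. Periodic switching shows that it is at most $\chi(0)$. For any larger $\lam$, all the $\mu_\lam(\ka)$ vanish, and Lemma \ref{l-norm} and {\bf (T)} give $\chi(0)\le\lam$.

Let $\tau>0$ and $\chi=\chi(\tau)$. The upper bound for $\chi$ follows from Lemma \ref{l-norm} and {\bf (T)}, applied on each $V_\ka$ with its own $\lam$. Constant switching gives $\chi\ge\lam_0$, which is the value of the infimum for singular $\ka$. It remains to bound the infimum by $\chi$ for a regular eigenvalue $\ka$. Put
\[
\phi(s,t)=F_\ka(s,t)-(s+t)\chi,\qquad \psi(s,t)=\frac{s+t}{2\tau}-1.
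\]

\noindent{\bf Claim 3.} {\it Let $\phi_i,\psi_i$ be the values at two points $(s_i,t_i)$, and let $m_1,m_2\ge0$ be integers. If $m_1\psi_1+m_2\psi_2>0$, then $m_1\phi_1+m_2\phi_2\le0$.}

\medskip\noindent{\bf Proof of Claim 3.} The matrices $G_j$ in the proof of Lemma \ref{l-norm} form a basis. So the numbers $\tr(U_1G_jU_2G_l)$ all vanish only if $U_1=0$ or $U_2=0$. By compactness there is $c_0>0$ with
\[
\max_{j,l}|\tr(U_1G_jU_2G_l)|\ge c_0\|U_1\|\,\|U_2\|\ge c_0\,r(U_1)\,r(U_2).
\]
Take $U_i=(e^{t_iB_f}e^{s_iA_f})^{mm_i}$ with $m$ large, and repeat the maximizing product periodically. The period is $m\sum_im_i(s_i+t_i)+O(1)$, and it contains at most $2m(m_1+m_2)+4$ switchings. By hypothesis this switching function has average dwell time $\tau$ for large $m$. Its growth rate is then at most $\chi$. Letting $m\to\infty$ proves the claim.\hfill$\square$

\medskip
Let $\nu$ be the supremum of $\phi/|\psi|$ on $\{\psi<0\}$. The point $(0,0)$ shows that $\nu\ge0$. If $\psi_1<0<\psi_2$, let $m_1/m_2$ increase to $\psi_2/|\psi_1|$ in Claim 3. This gives $\phi_2+\psi_2\phi_1/|\psi_1|\le0$. Hence $\nu$ is finite, and $\phi+\nu\psi\le0$ wherever $\psi\ne0$. By continuity this holds everywhere.

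With $\lam_*=\chi-\nu/(2\tau)$, the last inequality reads
\[
F_\ka(s,t)-\lam_*(s+t)\le\nu\qquad\text{for all }s,t\ge0.
\]
Going to infinity along the two axes shows that $\lam_*\ge\lam_0$. For every $\lam>\lam_*$ we then have $\mu_\lam(\ka)\le\nu$. So the infimum is at most $\lam_*+\nu/(2\tau)=\chi$. This proves the formula for $\chi(\tau)$. The last assertion of the theorem follows from it, since $\mu_\lam\ge0$.\hfill$\square$

\subsection{Proof of Proposition \ref{p-sharp}}

Let $E_{ij}$ be the $3\times3$ matrix units, $N_1=E_{12}+E_{23}$ and $N_2=E_{21}-E_{32}$. For this classical pair every linear combination is nilpotent, while $N_1N_2=E_{11}-E_{22}$. On $(\R^3)^3$ define
\[
X(x_1,x_2,x_3)=(N_1x_2+N_2x_3,0,0),\qquad Y(x_1,x_2,x_3)=(0,x_1,x_2).
\]
The minimal polynomials are $\zeta^2$ and $\zeta^3$. For any $Z=c_0I+c_1Y+c_2Y^2$, the matrix $XZ$ has its range in the first factor and acts there as $c_1N_1+c_2N_2$. So $XZ$ is nilpotent. For $\zeta\ne1$ the matrix $e^{tY}(\zeta I-e^{tY})^{-1}$ is a polynomial in $Y$. Hence
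\[
\det(\zeta I-e^{sX}e^{tY})=\det\big(I-sXe^{tY}(\zeta I-e^{tY})^{-1}\big)\det(\zeta I-e^{tY})=(\zeta-1)^9.
\]
In the same way $\det(\zeta I-sX-tY)=\zeta^9$. So $A=X-\eps I$ and $B=Y-\eps I$ satisfy \eqref{twoarc} for every $\eps>0$.

On the other hand, $\tr(e^{s_1X}e^{t_1Y}\cdots e^{s_4X}e^{t_4Y})$ is a polynomial in the eight times. The coefficient of $s_1s_2s_3s_4\,t_1t_2^2t_3t_4^2$ is
\[
\tfrac14\tr\big((XYXY^2)^2\big)=\tfrac14\tr\big((N_1N_2)^2\big)=\tfrac12.
\]
The polynomial is not constant, so it is unbounded on the positive orthant. Some such product therefore has spectral radius greater than one. For small $\eps$ the same holds for the corresponding product of exponentials of $A$ and $B$, and \eqref{sys} is unbounded.\hfill$\square$

\end{document}
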